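# Distributed Nash Equilibria of Input-Delayed Double-Integrator Graphical Games: Existence and a Sharp Cubic Bound on Disturbance Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-horizon consensus game for double-integrator agents with input delays and Gaussian disturbances. The agents exchange no messages, and each sees only noisy samples of its state relative to its neighbors. Every agent has a directed path to a leader, and terminal weights are proportional to running weights. Deviations are evaluated in the open-loop sense, with the other agents' inputs held fixed. On acyclic graphs this is the same as holding their feedback laws fixed.

We prove that an exact Nash equilibrium in distributed affine laws always exists. In every equilibrium, linear or not, the costs and mean-square tracking errors are $O(H^3)$ times the size of the noise and initial states. Here $H$ is the largest mean travel time of a random walk to the leader. On a front-weighted string of $N$ identical agents, with a disturbed leader and a long horizon, the bound is attained: the total equilibrium cost per unit time has order $N^3$, while the cooperative optimum has order $N^2$. The bound survives a relative regret of a small constant times $1/H$, and this tolerance is sharp up to a logarithm.

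## I. Introduction

A control law for a large multi-agent system (MAS) should use only local information, and it should keep working as the network grows. If the agents are selfish, each should also find the law optimal for its own performance index (PI). Differential graphical games (DGGs) were introduced to combine locality with individual optimality [1].

The two are hard to combine, because the Nash equilibrium of a linear-quadratic DGG normally depends on the global state. Existing remedies estimate the missing states by communication [2] or change the PIs [3]. Jond [4] considered double integrators with input delay and with both running and terminal PIs. He obtained explicit expressions by passing to control problems on the edges. Those problems charge differences of inputs, and each node input is recovered from a neighbor's current input.

When agents can only watch their neighbors move, their information depends on the equilibrium itself. This is Townsend's problem of forecasting the forecasts of others [5]. Babichenko [6] describes equilibria of such games, with the opponents' laws held fixed, as fixed points of impulse-response equations. Dasaratha, Golub and Hak [7] use a fixed-point argument for a network learning model without controlled dynamics.

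Growth of the network is a separate obstacle. In a string of double integrators, identical linear time-invariant predecessor-following controllers amplify some disturbances exponentially [8]. Exponential growth also occurs for broad classes of heterogeneous [9] and asymmetric bidirectional [10] controllers. A central designer can mitigate it by varying the gains along the string [11]. Selfish agents have no evident reason to help, since they do not pay for what happens far behind them.

This paper shows that self-interest nevertheless limits the growth to a cubic. The results differ from earlier work as follows.

1. The PIs are those of [4], with proportional terminal weights. Unlike [2]–[4], the equilibrium requires neither communication nor a change of PIs. It exists on every graph in which all agents reach the leader (Theorem 1). As in [4], the equilibrium notion is open-loop. On acyclic graphs the equilibrium is unique and is also an equilibrium in feedback laws.
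2. Every equilibrium obeys a cubic bound in the latency $H$ of the graph, with a constant independent of the graph, the delays and the horizon (Theorem 2). To our knowledge, no such bound was known for equilibria.
3. When $H$ is comparable to an agent's delay distance from a disturbed leader, the bound is matched from below (Theorem 3). On front-weighted strings, the last agent tracks the leader within a constant factor of the best distributed design, while the price of anarchy has order $N$ (Theorem 4).

Section II collects preliminaries, and Section III defines the game. Section IV proves the general results, and Section V applies them to strings. Section VI concludes.

## II. Preliminaries

### A. Signal Norms and Filters

For scalar random signals on $[0,T]$, put $\langle f,g\rangle=\mathbb E\int_0^Tfg\,dt$, $\|f\|^2=\langle f,f\rangle$ and $|f|_T^2=\mathbb Ef(T)^2$. For a fixed $\kappa\ge0$, let
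$$\|f\|_Q^2=\|f\|^2+\|\dot f\|^2+\kappa|f|_T^2+\kappa|\dot f|_T^2,$$
with inner product $\langle\cdot,\cdot\rangle_Q$. Double integration is written $(\mathcal Ib)(t)=\int_0^t(t-s)b(s)\,ds$.

For $0<\epsilon\le1$, define
$$(\Lambda f)(t)=\epsilon\int_0^te^{-\epsilon(t-s)}f(s)\,ds,\qquad [f]^2=\|f\|^2+\epsilon^{-1}|f|_T^2 .$$
The filter with $\epsilon=1$ is denoted by $\Lambda_1$. We have $\frac d{dt}\Lambda f=\epsilon(1-\Lambda)f$, and this equals $\Lambda\dot f$ if $f(0)=0$.

If $g=\Lambda f$, then $f=g+\dot g/\epsilon$ and $g(0)=0$. Integration by parts gives
$$[g]^2+\epsilon^{-2}\|\dot g\|^2=\|f\|^2,\qquad \langle f,g\rangle\ge\tfrac12[g]^2, \tag{1}$$
$$|\langle f,h\rangle|\le[g]\big([h]+\epsilon^{-1}\|\dot h\|\big). \tag{2}$$
In particular, $\Lambda$ and $1-\Lambda$ are contractions for $\|\cdot\|$.

### B. Graph Theory

The vertices are a leader $0$ and followers $1,\dots,N$. Follower $i$ senses a set $\mathcal N_i$ of other vertices, with weights $\mu_{ij}>0$ that sum to one. Other weights are zero. We draw an arc from $i$ to each $j\in\mathcal N_i$, and we assume throughout that every follower has a directed path to $0$.

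The grounded Laplacian $I-[\mu_{ij}]_{i,j\ge1}$ then has an inverse $G\ge0$. The entry $G_{ik}$ is the mean number of visits to $k$ by the random walk that starts at $i$, has transition probabilities $\mu$ and stops at $0$. Thus $G_{ii}\ge1$. For any $\xi_0,\dots,\xi_N$,
$$\xi_i-\xi_0=\sum_{k=1}^NG_{ik}\Big(\xi_k-\sum_{j\in\mathcal N_k}\mu_{kj}\xi_j\Big). \tag{3}$$

Follower $i$ has an input delay $\tau_i>0$. Put $\lambda_i=1+\tau_i$ and define the *latency*
$$H=\max_i\sum_kG_{ik}\lambda_k .$$
On an acyclic graph whose longest path has $D$ arcs, $H\le D\max_k\lambda_k$.

The *delay distance* $d_i$ is the least sum of the delays of the followers on a path from $i$ to $0$, including $i$. We set $d_0=0$. Every walk accumulates at least this delay, so $d_i\le H$.

## III. Differential Graphical Game

We treat one spatial coordinate. Agent $i$ has state $x_i=(p_i,\dot p_i)$ and dynamics
$$d\dot p_i=a_i(t)\,dt+\sigma_i\,dW_i,\qquad a_i(t)=u_i(t-\tau_i),$$
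where $a_i=0$ on $[0,\tau_i)$, $a_0=0$, $\sigma_i\ge0$ and $T>\max_i\tau_i$. Hence
$$p_i=w_i+\mathcal Ia_i,\qquad w_i(t)=p_i(0)+t\dot p_i(0)+\sigma_i\int_0^t(t-s)\,dW_i(s).$$

The sensors have any sampling period $\delta\in(0,1]$. At time $t_l=l\delta$, $l\ge1$, follower $i$ reads
$$y_{ij}^l=\frac1\delta\int_{t_{l-1}}^{t_l}(x_i-x_j)\,dt+\frac{\nu_i}{\sqrt\delta}\,n_{ij}^l,\qquad j\in\mathcal N_i,$$
where $\nu_i>0$. The $W_i$ are standard Brownian motions and the $n_{ij}^l$ are standard Gaussian vectors. The vector of initial states is Gaussian, possibly deterministic. All these sources are independent.

Let $Y_i^l$ list the constant $1$ followed by the readings of $i$ up to $t_l$. A *distributed law* makes $a_i(t)$ a Borel function of $(t,Y_i^l)$ on
$$I_i^l=[t_l+\tau_i,\,t_{l+1}+\tau_i)\cap[0,T],\qquad l\ge0 .$$
The law may depend on the model, which all players know. A profile of laws determines the trajectories recursively. It is *admissible* if all $\|a_i\|$ are finite.

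The PI of player $i$ is
$$J_i=r_i\|a_i\|^2+\sum_{j\in\mathcal N_i}\mu_{ij}\|p_i-p_j\|_Q^2,\qquad r_i>0. \tag{4}$$
This is the expectation of the PI in [4], with terminal weights $\kappa\mu_{ij}$. Normalizing the $\mu_{ij}$ only rescales each PI. The local error $e_i=p_i-\sum_j\mu_{ij}p_j$ satisfies $r_i\|a_i\|^2+\|e_i\|_Q^2\le J_i$ by convexity.

**Definition.** Let $0\le\eta\le1$. An admissible profile is an *$\eta$-equilibrium* if no player $i$ can bring its PI below $(1-\eta)J_i$ by changing its distributed law while the processes $a_j$, $j\ne i$, are held fixed. A *distributed Nash equilibrium* is a $0$-equilibrium.

On an acyclic graph, a deviation by $i$ cannot affect the agents that $i$ senses. Holding the other inputs fixed and holding the other laws fixed then give the same definition. On graphs with cycles the two notions differ, and our results concern the first.

Given a profile, let $\mathcal A_i$ be the space of signals $b$ with $\|b\|<\infty$ that vanish before $\tau_i$ and are Borel functions of $(t,Y_i^l)$ on each $I_i^l$. It is closed, and it is invariant under $\Lambda$ and $\Lambda_1$. For $h\in\mathcal I\mathcal A_i$, put
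$$\mathcal R_i(h)=r_i\langle a_i,\ddot h\rangle+\langle e_i,h\rangle_Q,\qquad \|h\|_i^2=r_i\|\ddot h\|^2+\|h\|_Q^2 .$$

**Lemma 1.** *With the other inputs fixed, $\mathcal A_i$ does not depend on the law of $i$ and is the set of square-integrable inputs that $i$ can produce. An admissible profile is an $\eta$-equilibrium if and only if*
$$|\mathcal R_i(h)|\le\sqrt{\eta J_i}\,\|h\|_i\quad\text{for all } i \text{ and all } h\in\mathcal I\mathcal A_i. \tag{5}$$

*Proof.* Subtract from each reading the contribution of $\mathcal Ia_i$ and its derivative. The resulting purged readings do not depend on the law of $i$. Since $\tau_i>0$, the term subtracted at $t_l$ is a function of earlier readings. By induction, the actual and purged readings up to $t_l$ determine each other under every law. The same recursion implements any causal function of the purged readings as a law. This proves the first claim.

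Replacing $a_i$ by $a_i+s\ddot h$ changes the PI to $J_i+2s\mathcal R_i(h)+s^2\|h\|_i^2$. Minimizing over $s$ gives (5). ∎

## IV. Main Results

We first show that equilibria exist, and then bound their growth from above and below.

**Theorem 1.** *The game has a distributed Nash equilibrium in affine laws. If the graph is acyclic, the equilibrium inputs are unique among all distributed laws.*

*Proof.* An affine profile has the form $a_i(t)=k_i^l(t)^\top Y_i^l$ on $I_i^l$. Let $\mathbb K$ be the Hilbert space of square-integrable gains $k=(k_i^l)$. By induction over the finitely many samples, all states and readings are jointly Gaussian. The same induction shows that $k\mapsto p_i$ is continuous for $\|\cdot\|_Q$ and bounded on bounded sets.

Define
$$\psi_i(t)=\int_t^T\big((s-t)e_i(s)+\dot e_i(s)\big)ds+\kappa\big((T-t)e_i(T)+\dot e_i(T)\big).$$
Then $\langle e_i,\mathcal Ib\rangle_Q=\langle\psi_i,b\rangle$, and $\|\psi_i\|+\|\dot\psi_i\|$ is at most a constant times $\|e_i\|_Q$. Put
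$$\Sigma_i^l=\mathbb E[Y_i^lY_i^{l\top}],\qquad \Gamma(k)_i^l(t)=-r_i^{-1}(\Sigma_i^l)^{-1}\mathbb E[Y_i^l\psi_i(t)].$$
Each scalar reading contains a noise term independent of its signal part and of all earlier entries of $Y_i^l$. The Gram determinant therefore satisfies $\det\Sigma_i^l\ge(\nu_i^2/\delta)^{2l|\mathcal N_i|}$. So $\Gamma$ is well defined and continuous. By Gaussianity,
$$\Gamma(k)_i^l(t)^\top Y_i^l=-r_i^{-1}\mathbb E[\psi_i(t)\mid Y_i^l].$$

A bound on $\max_j\|p_j\|_Q$ bounds $\Sigma_i^l$, and hence its inverse. It therefore bounds each $\Gamma(k)_i^l$ in the Sobolev space $W^{1,2}(I_i^l)$. In particular, $\Gamma$ is compact.

Suppose $k=\theta\Gamma(k)$ with $0<\theta\le1$. Then
$$\langle e_i,\mathcal Ia_i\rangle_Q=\langle\psi_i,a_i\rangle=-r_i\|a_i\|^2/\theta\le0 .$$
Expanding $e_i$ and applying Cauchy–Schwarz gives
$$\|\mathcal Ia_i\|_Q\le\sum_j\mu_{ij}\|\mathcal Ia_j\|_Q+\Big\|w_i-\sum_j\mu_{ij}w_j\Big\|_Q .$$
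By (3), all $\|p_i\|_Q$ are bounded independently of $k$ and $\theta$. Hence so is $k=\theta\Gamma(k)$.

Schaefer's theorem [12, §9.2.2] states that a continuous compact self-map of a Banach space has a fixed point if the solutions of $k=\theta\Gamma(k)$, $0\le\theta\le1$, form a bounded set. At a fixed point every $\mathcal R_i$ vanishes on $\mathcal I\mathcal A_i$, so Lemma 1 gives an equilibrium.

On an acyclic graph, proceed outward from the leader. The neighbors' inputs determine $\mathcal A_i$, and $J_i$ is strictly convex on this space. Thus $a_i$ is unique. ∎

In the rest of this section and in Appendix A, $c$ and $C$ denote positive constants that depend only on $\kappa$ and on an upper bound for the $r_i$. With $\nu_0=0$, the size of the noise and initial states is
$$\Theta=\max_{0\le i\le N}\Big(\mathbb E|x_i(0)|^2+(\sigma_i^2+\nu_i^2)T\Big).$$

The upper bound comes from two deviations. The first shows that little of a player's error varies slowly, because a slow error could be measured and cancelled despite the delay.

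**Lemma 2.** *Let $0<\epsilon\le1$ and $X_i=J_i+\nu_i^2T/\epsilon$. In an $\eta$-equilibrium with $\eta\le\epsilon$,*
$$[\Lambda e_i]^2\le C\epsilon\lambda_iX_i. \tag{6}$$

*Proof.* On $I_i^l$, $l\ge1$, let $\hat e$ be the position component of $\sum_j\mu_{ij}y_{ij}^l$. Set $\hat e=0$ at earlier times. Put $g=\Lambda e_i$ and $h=\Lambda_1^2\Lambda\hat e$. Then $h(0)=\dot h(0)=0$ and $\ddot h=(1-\Lambda_1)^2\Lambda\hat e\in\mathcal A_i$, so (5) applies to $h$. Appendix A shows that
$$\|h-g\|+|h-g|_T+\|\dot h\|+|\dot h|_T+\|\ddot h\|\le C\epsilon\lambda_i\sqrt{X_i}. \tag{7}$$
Consequently $\|h\|_i\le C([g]+\epsilon\lambda_i\sqrt{X_i})$ and
$$\big|\mathcal R_i(h)-\langle e_i,g\rangle-\kappa\mathbb E[e_i(T)g(T)]\big|\le C\epsilon\lambda_iX_i .$$
The terminal term has modulus at most $\sqrt{\kappa\epsilon J_i}\,[g]$. By (1) and (5),
$$\tfrac12[g]^2\le\langle e_i,g\rangle\le C\sqrt{\epsilon X_i}\,[g]+C\epsilon\lambda_iX_i ,$$
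which implies (6). ∎

The second deviation rescales the fast part of the player's own input. It produces an energy inequality that can be summed along the graph.

**Theorem 2.** *There are $c,C>0$, depending only on $\kappa$ and an upper bound for the $r_i$, such that every $\eta$-equilibrium with $\eta\le c/H$ satisfies*
$$\|p_i-p_0\|_Q^2+\sum_kG_{ik}J_k\le C\,\Theta H^3\qquad\text{for every follower } i. \tag{8}$$
*In particular, $J_i\le C\Theta H^3$ in every distributed Nash equilibrium.*

*Proof.* Let $\epsilon>0$ satisfy $\eta\le\epsilon\le1/H$. Its value is chosen at the end. Define the filters
$$S=(1-\Lambda)^2,\qquad F=1-S=(2-\Lambda)\Lambda .$$
For $0\le i\le N$, let $z_i=p_i-Fp_0$ and $V_i=\|z_i\|_Q^2$. Put
$$M=\max_{i\ge1}\Big(V_i+\sum_kG_{ik}X_k\Big),\qquad B=\sqrt M+\sqrt{\Theta\epsilon^{-3}} .$$
Admissibility makes $M$ finite, and $J_i\le M$ because $G_{ii}\ge1$.

*Step 1: the deviation.* Since $Sa_i\in\mathcal A_i$, we may use
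$$h_i=\mathcal ISa_i=S(p_i-w_i)=z_i-f_i,\qquad f_i=F(p_i-p_0)+Sw_i .$$
The definition of $\mathcal R_i$ gives
$$r_i\|a_i\|^2+\langle e_i,z_i\rangle_Q=\mathcal R_i(h_i)+r_i\langle a_i,Fa_i\rangle+\langle e_i,f_i\rangle_Q . \tag{9}$$

*Step 2: the remainder varies slowly.* Appendix A shows that, for all $i\ge0$,
$$[Sw_i]+\epsilon^{-1}\big[\tfrac d{dt}Sw_i\big]+\|(1-\Lambda)\dot w_i\|\le C\sqrt{\Theta\epsilon^{-3}} . \tag{10}$$
As $z_0=Sw_0$, it follows that $V_0\le C\Theta\epsilon^{-3}$ and
$$\|p_i-p_0\|_Q=\|z_i-z_0\|_Q\le CB. \tag{11}$$
We also have the identities
$$\tfrac d{dt}F(p_i-p_0)=\epsilon(2-3\Lambda+\Lambda^2)(p_i-p_0),$$
$$Fa_i=\epsilon(2-\Lambda)(1-\Lambda)(\dot p_i-\dot p_0+\dot w_0-\dot w_i).$$
The second holds because the last bracket equals $\int_0^ta_i$. Together with (1), (10) and (11), they give
$$[f_i]\le CB,\qquad \|\dot f_i\|+\sqrt\kappa\,|\dot f_i|_T+\|Fa_i\|\le C\epsilon B. \tag{12}$$

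*Step 3: the local inequality.* By (2), (6) and (12),
$$|\langle e_i,f_i\rangle|\le C\sqrt{\epsilon\lambda_iX_i}\,B .$$
Since $|f_i|_T\le\sqrt\epsilon\,[f_i]$, the other three terms of $\langle e_i,f_i\rangle_Q$ have modulus at most $C\sqrt{\epsilon J_i}\,B$. The same bound holds for $r_i\langle a_i,Fa_i\rangle$. It holds for $\mathcal R_i(h_i)$ by (5), because
$$\|h_i\|_i\le\sqrt{J_i}+\sqrt{V_i}+\|f_i\|_Q\le CB .$$

On the left of (9) we use polarization, as in the analysis of proximal iterations [13]. Since $z_i-z_j=p_i-p_j$,
$$2\langle e_i,z_i\rangle_Q=V_i-\sum_j\mu_{ij}V_j+\sum_j\mu_{ij}\|p_i-p_j\|_Q^2 .$$
Therefore
$$V_i-\sum_j\mu_{ij}V_j+J_i\le C\sqrt{\epsilon\lambda_iX_i}\,B. \tag{13}$$

*Step 4: summation.* Cauchy–Schwarz gives
$$\sum_kG_{ik}\sqrt{\epsilon\lambda_kX_k}\le\sqrt{\epsilon HM}.$$
Also, $\sum_kG_{ik}(X_k-J_k)\le H\Theta/\epsilon\le\Theta\epsilon^{-3}$. Multiply (13) for player $k$ by $G_{ik}$, sum over $k$, and apply (3) to $V$. Maximizing over $i$ yields
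$$M\le V_0+\Theta\epsilon^{-3}+C\sqrt{\epsilon HM}\,B\le C_1\sqrt{\epsilon H}\,M+C_1\Theta\epsilon^{-3},$$
where $C_1\ge1$ does not depend on $\epsilon$.

Take $c=(2C_1)^{-2}$ and $\epsilon=c/H$. Then $M\le C\Theta H^3$, and (11) completes the proof. ∎

Theorem 2 does not conflict with [8]–[10], because equilibrium laws need not belong to the controller classes treated there. They may vary with time and from agent to agent.

The lower bound starts from the finite speed at which information crosses the graph. Farnam and Sarlette [14] used finite speed for homogeneous strings under worst-case disturbances. Here Lemma 2 turns it into a bound on equilibrium costs.

**Theorem 3.** *Let $T\ge2d_i$. Every admissible profile satisfies*
$$\|p_i-p_0\|^2\ge\sigma_0^2Td_i^3/6. \tag{14}$$
*If also $d_i\ge1$, every $\eta$-equilibrium with $\eta\le1/H$ satisfies*
$$\sum_kG_{ik}J_k\ge T\Big(c\,\sigma_0^2\,\frac{d_i^4}{H}-Hd_i\max_k\nu_k^2\Big). \tag{15}$$

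*Proof.* We claim that $x_i(t)$ depends on $W_0$ only through its values up to time $(t-d_i)^+$. The input $a_i(t)$ depends only on sensor noise and on $x_j(s)$ with $s\le t-\tau_i$ and $j\in\mathcal N_i\cup\{i\}$. For these $j$ we have $d_j+\tau_i\ge d_i$. The claim follows by induction over time intervals of length $\min_k\tau_k$.

For $t\ge d_i$, the difference $p_0(t)-p_i(t)$ is therefore the sum of
$$\sigma_0\int_{t-d_i}^t(t-s)\,dW_0(s)$$
and an independent term. This integral is centered and has variance $\sigma_0^2d_i^3/3$. Integrating over $[d_i,T]$ proves (14).

Now take $\epsilon=1/d_i$. The same argument applies to $\Lambda(p_0-p_i)$. The kernel $s$ is replaced by $s-(1-e^{-\epsilon s})/\epsilon$, which is at least $\epsilon s^2/3$ on $[0,d_i]$. Thus
$$\|\Lambda(p_i-p_0)\|^2\ge\sigma_0^2Td_i^3/90 .$$
By (3), $\Lambda(p_i-p_0)=\sum_kG_{ik}\Lambda e_k$. Since $\eta\le1/H\le\epsilon$, Lemma 2 and Cauchy–Schwarz give
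$$\|\Lambda(p_i-p_0)\|^2\le C\epsilon H\sum_kG_{ik}X_k .$$
Comparing the two bounds and substituting $X_k=J_k+\nu_k^2Td_i$ proves (15). ∎

## V. Illustrative Example

Consider a string with $\mu_{i,i-1}=\rho$ and $\mu_{i,i+1}=1-\rho$ for $1\le i<N$, and $\mu_{N,N-1}=1$. We assume it is front-weighted, meaning $\frac12<\rho\le1$. For $\rho=1$ each agent senses only its predecessor, and the graph is acyclic.

Let all initial states be zero. Let $r_i=r$, $\tau_i=\tau$, $\nu_i=\nu$, and $\sigma_i=\sigma>0$, the last including the leader. Here and in Appendices B and C, constants may depend on $\rho,r,\tau,\nu,\sigma,\kappa,\delta$, but not on $N$ or $T$. The symbol $\asymp$ denotes two-sided bounds with such constants.

**Theorem 4.** *For this string, let $N$ be sufficiently large and $T\ge2N\tau$.*

*(a) Every distributed Nash equilibrium satisfies $\sum_iJ_i\asymp TN^3$ and $\|p_N-p_0\|^2\asymp TN^3$.*

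*(b) The infimum of $\sum_iJ_i$ over admissible profiles is $\asymp TN^2$. The price of anarchy, the ratio of the equilibrium total to this infimum, is therefore $\asymp N$.*

*(c) Let $\rho=1$ and $0<\eta\le1$. If $T$ also exceeds a threshold $T_0(\eta)$ independent of $N$, there is an $\eta$-equilibrium with $\|p_N-p_0\|_Q^2\ge c\,\eta Te^{\eta N/5}$.*

*Proof.* Applying (3) to $\xi_i=i$ gives $H\le(1+\tau)N/(2\rho-1)$. Applying it to $\xi_i=((1-\rho)/\rho)^{(k-i)^+}$, with $0^0=1$, gives $G_{Nk}\le1/(2\rho-1)$. A walk from $N$ visits every follower, so $G_{Nk}\ge1$. Finally, $d_N=N\tau$ and $\Theta=(\sigma^2+\nu^2)T$. Part (a) now follows from Theorems 2 and 3.

For any admissible profile, Cauchy–Schwarz and (14) give
$$\sum_iJ_i\ge\rho\sum_i\|p_i-p_{i-1}\|^2\ge\frac\rho N\|p_N-p_0\|^2\ge cTN^2 .$$
Appendix B constructs laws that attain this order, which proves (b). Appendix C proves (c). ∎

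By (a) and (14), selfishness costs only a constant factor in tracking the leader. The loss appears in the PIs, whose average per unit time has order $N^2$ instead of $N$. In particular, the equilibrium is not string stable in the sense of bounds uniform in $N$.

Part (c) shows that accurate optimization is essential. Any fixed relative regret permits exponential growth. Taking $\eta=21(\log N)/N$ already violates (8) for large $N$ and $T$, so the tolerance $c/H$ in Theorem 2 is sharp up to a logarithm.

## VI. Conclusion

With proportional terminal weights and a reachable leader, the input-delayed double-integrator DGG has an exact open-loop Nash equilibrium that runs on noisy neighbor measurements alone. Every such equilibrium limits disturbance growth to the cube of the graph's latency. Front-weighted strings attain this rate and have a linear price of anarchy.

Two questions remain open. On graphs with cycles, we have not treated equilibria in which a deviating player anticipates its neighbors' reactions. Our bounds also do not match when the latency is much larger than the delay distance, as on an undirected path, where $H$ has order $N^2$.

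## Appendix A. Filter Estimates

*Proof of (7).* Drop the index $i$. Write $\hat e=\bar e+n$, where $\bar e$ is the delayed block average of $e$ and $n$ is the sensor noise. Jensen's inequality gives $\|\bar e\|\le\|e\|$.

Let $m(t)=\int_0^t(e-\bar e)\,ds$. For $t\in I^l$ with $l\ge1$, there is $\vartheta\in[0,1]$ such that
$$\int_0^t\bar e\,ds=\int_0^{t_{l-1}}e\,ds+\vartheta\int_{t_{l-1}}^{t_l}e\,ds .$$
Here $t-t_{l-1}\le\tau+2\delta\le2\lambda$. Hence $|m(t)|\le\int_{(t-2\lambda)^+}^t|e|\,ds$, and this also holds at earlier times. It follows that $\|m\|+|m|_T\le C\lambda\|e\|$.

Put $\bar g=\Lambda\bar e$. Then $g-\bar g=\epsilon(1-\Lambda)m$, and (1) gives
$$\|g-\bar g\|+|g-\bar g|_T\le C\epsilon\lambda\|e\|,\qquad\|\dot{\bar g}\|\le\epsilon\|e\| .$$
For $h_1=\Lambda_1^2\bar g$ we have
$$\bar g-h_1=\Lambda_1(1+\Lambda_1)\dot{\bar g},\qquad\dot h_1=\Lambda_1^2\dot{\bar g},\qquad\ddot h_1=(1-\Lambda_1)\Lambda_1\dot{\bar g}.$$
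Applying (1) to $\Lambda_1$ proves (7) with $h_1$ in place of $h$.

The noise $n$ is constant on blocks of length at most $\delta$. Its values are independent and centered, with variance at most $\nu^2/\delta$. Cauchy–Schwarz on each block gives $\mathbb E(\Lambda n)(t)^2\le\nu^2\epsilon/2$. Thus $\|\Lambda n\|\le\epsilon\sqrt X$.

For $h_2=\Lambda_1^2\Lambda n$, (1) shows that each of $\|h_2\|$, $|h_2|_T$, $\|\dot h_2\|$, $|\dot h_2|_T$ and $\|\ddot h_2\|$ is at most $\|\Lambda n\|$. Since $h=h_1+h_2$, (7) follows. ∎

*Proof of (10).* With $\phi(t)=te^{-\epsilon t}$,
$$Sw_i(t)=p_i(0)\dot\phi(t)+\dot p_i(0)\phi(t)+\sigma_i\int_0^t\phi(t-s)\,dW_i(s).$$
The derivative has the same form with $\dot\phi$ in place of $\phi$. For $j=0,1,2$, scaling gives
$$\int_0^\infty|\phi^{(j)}|^2dt+\epsilon^{-1}\sup_{t\ge0}|\phi^{(j)}(t)|^2\le C\epsilon^{2j-3}.$$
By the Itô isometry, the stochastic convolution with kernel $\phi^{(j)}$ has squared $[\cdot]$-norm at most $T$ times this quantity. This bounds the first two terms of (10). Finally,
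$$(1-\Lambda)\dot w_i(t)=\dot p_i(0)e^{-\epsilon t}+\sigma_i\int_0^te^{-\epsilon(t-s)}\,dW_i(s),$$
whose squared norm is at most $\Theta/\epsilon$. ∎

## Appendix B. A Cooperative Design

We use the internal-model parametrization [15] in discrete time. Sequences vanish for $l\le0$, and $\zeta$ denotes the unit delay. The laws are defined for all times and then restricted to $[0,T]$.

Let $m=\lceil\tau/\delta\rceil$. At time $t_l$, player $i$ computes a number $\alpha_i^l$. It applies $a_i=\alpha_i^l/\delta^2$ on $[t_{l+m},t_{l+m+1})$. Let $\bar p_i^l$ be the average of $p_i$ over $[t_{l-1},t_l]$, and put $q_i=(1-\zeta)^2\bar p_i$. Integrating the dynamics gives
$$q_i=P\alpha_i+\varpi_i,\qquad q_0=\varpi_0,\qquad P(\zeta)=\zeta^{m+1}(1+4\zeta+\zeta^2)/6 .$$
Each $\varpi_i^l$ is a Wiener integral with bounded kernel over at most three consecutive blocks.

The position reading relative to the predecessor is $y_i=\bar p_i-\bar p_{i-1}+n_i$. The $2N+1$ sequences $\varpi_i$ and $n_i$ are centered and mutually independent, and each has covariance at most $CI$.

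Put $\beta=P'(1)=m+2$ and
$$R=1-(1-\tfrac1N)\zeta,\qquad K=1+\frac{\beta(1-\zeta)}{NR},\qquad\mathcal T=PK .$$
On the unit circle, $|P|\le1$ and $|1-\zeta|\le2|R|$. Hence $K$ is bounded, and $|\mathcal T|^j\le e^{2\beta}$ for $j\le N$. Moreover,
$$1-\mathcal T=\big(1-P-\beta(1-\zeta)P\big)+\beta(1-\tfrac1N)(1-\zeta)^2P/R .$$
The first bracket is a polynomial with a double zero at $1$. So $1-\mathcal T=(1-\zeta)^2U$, where $U$ is stable and $|U|\le C/|R|$. It follows that $\|U\|_{\mathcal H_2}^2\le CN$ and $|(1-\zeta)U|\le C$.

Use the causal law $\alpha_i=K\big(P\alpha_i-(1-\zeta)^2y_i\big)$. With $\xi_i=U\varpi_i-\mathcal Tn_i$, substitution gives
$$\alpha_i=K\big(q_{i-1}-\varpi_i-(1-\zeta)^2n_i\big),$$
$$q_i=\mathcal Tq_{i-1}+(1-\zeta)^2\xi_i,\qquad\bar p_i-\bar p_{i-1}=\xi_i-Uq_{i-1}.$$
The transfer functions from $\varpi_0$ and $\varpi_i$ to $\bar p_i-\bar p_{i-1}$ have squared $\mathcal H_2$ norm at most $CN$. All other transfer functions from a source to $\bar p_i-\bar p_{i-1}$, and all those to $\alpha_i$, are bounded by $C$ on the unit circle. Summing over the independent sources shows that both signals have second moment at most $CN$ at every sample.

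It remains to bound $g=p_i-p_{i-1}$ between samples. On $[t_{l-2},t_l]$, the oscillation of $\dot g$ has second moment at most $CN$, by the bound on the inputs. On this interval, $(\bar g^l-\bar g^{l-1})/\delta$ is an average of $\dot g$, and $\bar g^l$ is an average of $g$. Hence $\mathbb E[g(t)^2+\dot g(t)^2]\le CN$ for all $t$. By (4), $\sum_iJ_i\le C(T+1)N^2\le CTN^2$. ∎

## Appendix C. Approximate Equilibria with Exponential Growth

*A slow mode.* The form $\langle\mathcal Ib,\mathcal Ib'\rangle_Q$ defines a compact, positive definite operator on deterministic $L^2(\tau,T)$. Its eigenbasis gives a complete $Q$-orthonormal family $\varphi_k$ in $\mathcal IL^2(\tau,T)$ and numbers $\theta_k>0$ such that
$$r\langle\ddot\varphi_k,\ddot h\rangle=\theta_k\langle\varphi_k,h\rangle_Q\quad\text{for all }h\in\mathcal IL^2(\tau,T). \tag{16}$$

We claim that some $\theta_k$ lies in $[\eta/8,\eta/4]$ when $T$ is large. Let $\theta_*=3\eta/16$, and choose $\omega>0$ with $r\omega^4=\theta_*(1+\omega^2)$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ and put
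$$\Phi(t)=\chi\Big(\frac{t-\tau}{T-\tau}\Big)\sin\omega t,\qquad\varrho=r\Phi^{(4)}+\theta_*\ddot\Phi-\theta_*\Phi .$$
For fixed $\eta$, as $T\to\infty$, we have $\|\varrho\|\to0$ and $\|\Phi\|_Q\to\infty$.

Integration by parts and (16) give $\langle\varrho,\varphi_k\rangle=(\theta_k-\theta_*)\langle\Phi,\varphi_k\rangle_Q$. Since $|\langle\varrho,h\rangle|\le\|\varrho\|\|h\|_Q$, Bessel's inequality and Parseval's identity yield
$$\inf_k|\theta_k-\theta_*|\,\|\Phi\|_Q\le\|\varrho\| .$$
This proves the claim. Denote the chosen pair by $(\theta,\varphi)$.

*The profile.* Let $a^*$ be the equilibrium. Its inputs are centered. Indeed, if $\mathbb Ep_{i-1}^*=0$, then (5) with $\eta=0$ and $h=\mathbb Ep_i^*$ gives $\|h\|_i=0$.

Put $a_i=a_i^*+A_i\ddot\varphi$, where
$$A_0=0,\qquad(1+\theta)A_1^2=\eta\sigma^2T\tau^3/6,\qquad A_i=(1+\theta)A_{i-1}\quad(i\ge2).$$
This changes the readings by known constants. The new inputs are therefore produced by distributed laws, and the spaces $\mathcal A_i$ are unchanged.

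By (16), applied to $\mathbb Eh$, the best response of player $i$ is $a_i^*+A_{i-1}\ddot\varphi/(1+\theta)$. Its gain from deviating is
$$(1+\theta)\Big(A_i-\frac{A_{i-1}}{1+\theta}\Big)^2 .$$
For $i=1$ this is at most $\eta J_1$, by (14). For $i\ge2$ it is at most $4\theta^2A_i^2$. Since $J_i\ge r\|\mathbb Ea_i\|^2=\theta A_i^2$, this is at most $4\theta J_i\le\eta J_i$. The profile is thus an $\eta$-equilibrium.

Finally, $\log(1+\theta)\ge\eta/9$, so
$$\|p_N-p_0\|_Q^2\ge A_N^2=\tfrac16\eta\sigma^2T\tau^3(1+\theta)^{2N-3}\ge c\,\eta Te^{\eta N/5}. \qquad\blacksquare$$
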